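# Certifying Sufficient Representations with Binary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the performance of a representation on binary tasks implies about its performance on all other tasks. By a classical theorem, a representation that loses no accuracy on any binary task is sufficient. Learned representations usually lose a little, and the theorem does not say how a small loss propagates. We determine this up to universal constants. With $N\ge4$ classes, if the loss on binary tasks is at most $\varepsilon$, the worst possible loss on bounded tasks (Le Cam's deficiency) is $\Theta(\min\{1,\sqrt{\varepsilon\log N}\})$. The worst case is the same if the representation is also tested on all tasks with $k$ actions, as long as $k/\varepsilon\le e^{cN}$. Our upper bound follows from an inequality that depends only on the spread of the representation's information density. It also gives a tight bound in terms of the number of bits that the representation carries, whatever the number of classes.

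## 1 Introduction

A representation is typically learned once and then reused for tasks that were unknown during training. Its quality, however, is judged on much simpler tasks, such as probing for an attribute [1] or separating two latent classes [2]. It is therefore important to know whether success on simple tasks certifies success on the others.

Decision theory offers a precise target. The *deficiency* of a representation is the largest increase in Bayes risk that it causes on any bounded task [3, 4]. It vanishes exactly when the representation is sufficient. In this exact case binary tasks are enough: a statistic that is as good as the data for testing is as good as the data for everything [5, 6, 7].

The approximate case is much less understood. Torgersen [7] showed that, with two classes, the deficiency equals the loss on binary tasks. For a fixed larger number of classes, his results imply that one tends to zero with the other. They leave open the rate and its dependence on the number of classes $N$. This dependence matters in representation learning, where a class may be a word, an identity or a single instance. To our knowledge, it was not known whether the accuracy required on binary tasks is exponentially small in $N$, polynomially small, or independent of $N$.

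We show that the required accuracy is of order $1/\log N$. Our contributions are the following:

- We bound the error of the posterior computed from a representation by its loss on random binary labelings of the classes (Theorem 1).
- We deduce bounds in terms of the number of classes, the size of the representation and the information that it carries, as well as a bound for the log loss (Corollary 1).
- We construct representations that match these bounds up to universal constants (Theorem 2).
- We prove that testing on tasks with exponentially many actions does not improve the worst-case guarantee (Theorem 2).

## 2 Problem Statement and Background

The main text states and explains the results. Notation, assumptions and complete proofs are in Appendices A–C.

### 2.1 Problem Set-Up: Auditing a Representation

A class $y$ belongs to a set $\mathcal Y$ of size $N\ge2$ and generates an input $X\sim P_{X|y}$. An encoder $P_{Z|X}$ maps the input to a representation $Z$. A **task** consists of a prior $\pi$ on $\mathcal Y$, a finite set of actions $\mathcal A$ and a loss $\ell:\mathcal Y\times\mathcal A\to[0,1]$. Its Bayes risk from $Z$ is

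$$R(Z)=\mathbb E\min_{a\in\mathcal A}\mathbb E[\ell(Y,a)\mid Z],\qquad Y\sim\pi,$$

and $R(X)$ is defined in the same way. Two parties examine the encoder:

1. An auditor measures $\delta_k$, the supremum of $R(Z)-R(X)$ over tasks with at most $k$ actions.
2. A user then picks any task, and can lose as much as the **deficiency** $\delta=\sup_k\delta_k$.

We want the best guarantee that the auditor can give to the user:

$$\omega_k(N,\varepsilon)=\sup\{\delta:\ \text{there are at most $N$ classes and }\delta_k\le\varepsilon\}.$$

The case $k=2$ has a simple meaning. By Lemma 2, $\delta_2$ is the largest drop in classification accuracy, from $X$ to $Z$, over all priors and all binary labelings of the classes.

### 2.2 Sufficiency, Deficiency, and Testing

Le Cam's randomization criterion [3] identifies $\delta$ with the smallest total variation error, uniform over the classes, with which the input can be simulated from $Z$. The quantities $\delta_k$ are Torgersen's deficiencies for $k$-decision problems [7], up to normalization. They quantify orderings due to Blackwell [8].

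There are three natural approaches to bounding $\delta$ by binary tasks, and each has a limitation.

(i) **Pairs of classes.** Exact sufficiency can be checked pair by pair [9], but this is not robust. Let $X=Y$, and let $Z$ be the unordered pair formed by $Y$ and a uniformly random other class. Any task supported on two classes loses at most $1/(N-1)$, yet $\delta\ge1/2$.

(ii) **Inversion.** Binary risks determine the law of the posterior through its cosine transform. Stability estimates for this transform [10] have Hölder exponents that vanish as the dimension grows.

(iii) **A fixed binary code.** One can expand $Y$ in base two and combine the chain rule with the integral representation of binary divergences [11, 12]. This leads to a bound of order $\sqrt{\varepsilon\log N\log(1/\varepsilon)}$. It has a superfluous factor, and it pays for every bit of $Y$ even when $Z$ retains very few.

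### 2.3 The Information Spectrum

Fix a prior $\pi$. For $y$ in its support, let

$$L_X(y)=\frac{P(Y=y\mid X)}{\pi(y)},\qquad L_Z(y)=\frac{P(Y=y\mid Z)}{\pi(y)}.$$

The *information density* $\imath=\log_2L_Z(Y)$ has mean $I(Y;Z)$ in bits. Its law is called the information spectrum [13]. We discretize it as

$$w_j=P(j-1<\imath\le j),\qquad j\ge1.$$

Thus $w_j$ is the probability that the representation reveals about $j$ bits of the class.

## 3 Methods

We first show that binary tasks control the whole posterior. We then derive guarantees for the user and prove that they cannot be improved. Throughout, $\varepsilon\in(0,1]$.

### 3.1 Random Labelings and Posterior Recovery

**Definition 1.** The **posterior gap** of $Z$ under the prior $\pi$ is $\gamma(\pi)=\mathbb E\,\mathrm{TV}(P_{Y|X},P_{Y|Z})$.

The Bayes risk of a posterior is 1-Lipschitz in total variation. Every task with prior $\pi$ therefore satisfies $R(Z)-R(X)\le\gamma(\pi)$, and so $\delta\le\sup_\pi\gamma(\pi)$.

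To control $\gamma$, we ask the representation to tell about $m$ random classes from the background.

**Definition 2.** For $m>0$, draw independently $n_y\sim\mathrm{Poisson}(m\pi(y))$ for each class, and $T\sim\mathrm{Exp}(1)$. Put $b(y)=T\pi(y)-n_y/m$. The **random labeling at scale $m$** labels $y$ by the sign of $b(y)$ and gives it prior weight proportional to $|b(y)|$.

This task is sensitive to errors in likelihood ratios of order $m$. Much larger ratios make the decision obvious, and much smaller ones average out.

**Proposition 1.** *Suppose that $\delta_2\le\varepsilon$. Let $Y'\sim\pi$ be independent of $(X,Z)$. For every $m>0$,*

$$\mathbb E\Big[\big(L_Z(Y')-L_X(Y')\big)_+^2\,\mathbb 1\{L_Z(Y')\le m\}\Big]\le4e^2m\varepsilon .$$

Applying this at $m=1,2,4,\dots$ gives our main inequality.

**Theorem 1.** *If $\delta_2\le\varepsilon$, then for every prior $\pi$,*

$$\gamma(\pi)\le6\sqrt\varepsilon+\sum_{j\ge1}\min\big\{w_j,\ 8\sqrt{\varepsilon w_j}\big\}.$$

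The bound involves neither the number of classes nor the spectrum of the input $X$. What matters is the number of scales that the spectrum of $Z$ occupies. The proof, in Appendix C.2, uses only the losses on the tasks of Definition 2.

### 3.2 Size, Compression, and Log Loss

We derive the following consequences in Appendix C.3.

**Corollary 1.** *Suppose that $\delta_2\le\varepsilon$.*

- **Size.** *Let $n\ge2$. If there are at most $n$ classes, or if $Z$ takes at most $n$ values, then*
$$\delta\le\sup_\pi\gamma(\pi)\le42\sqrt{\varepsilon\lceil\log_2n\rceil}.$$
- **Compression.** *Let $B\ge\min\{\mathbb E\,\imath+2,\ \sqrt{\operatorname{Var}\imath}+1\}$, and suppose that $\varepsilon B\le1$. Then*
$$\gamma(\pi)\le33\sqrt{\varepsilon B\ln\frac e{\varepsilon B}}.$$
*In particular, the same bound holds for $\delta$ if $I(Y;Z)\le B-2$ bits under every prior.*
- **Log loss.** *Under every prior, $I(Y;X)-I(Y;Z)\le14\,\varepsilon\ln(N/\varepsilon)$ nats.*

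Since $I(Y;Z)\le I(X;Z)$, a representation that passes through an information bottleneck [14] is easier to audit. The accuracy required on binary tasks is set by the number of bits that it keeps, however many classes there are.

### 3.3 Optimality and Larger Action Sets

The form of Theorem 1 is forced by the following family of examples.

**Proposition 2.** *Let $(\alpha_1,\dots,\alpha_K)$ be a probability vector. There is an example with $4^K+O(\log K)$ classes, and exactly four if $K=1$, such that*

$$\delta_2\le\varepsilon\qquad\text{and}\qquad\delta\ge\frac1{400}\sum_j\min\{\alpha_j,\sqrt{\varepsilon\alpha_j}\}.$$

*Moreover, $I(Y;Z)\le2\sum_jj\alpha_j$ bits under every prior.*

One might hope that a stronger auditor avoids the factor $\log N$. The next examples rule this out.

**Proposition 3.** *Let $K\ge1$, let $k\ge2$, and let $\nu\ge1$ be odd. There is an example with $2^K+O(K+\log(k\nu))$ classes, in which $Z$ takes $(2^Kk\nu)^{O(1)}$ values, such that*

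$$\delta_k\le\frac3{K\nu}\qquad\text{and}\qquad\delta\ge\frac1{40\sqrt\nu}.$$

Together with Corollary 1, these examples answer the question of Section 2.1.

**Theorem 2.** *There are universal constants $c,C>0$ such that*

$$c\min\{1,\sqrt{\varepsilon\ln N}\}\le\omega_k(N,\varepsilon)\le C\min\{1,\sqrt{\varepsilon\ln N}\}$$

*in each of the following cases:*

1. *$k=2$ and $N\ge4$;*
2. *$k\ge2$ and $k/\varepsilon\le e^{cN}$.*

*The other bounds of Corollary 1 are also tight. Each of the following is achieved by an example with $\delta_2\le\varepsilon$:*

3. *For $M\ge C$ and $\varepsilon\ge M^{-c}$: $Z$ takes at most $M$ values and $\delta\ge c\min\{1,\sqrt{\varepsilon\ln M}\}$.*
4. *For an integer $B\ge1$ with $\varepsilon B\le1/8$: $I(Y;Z)\le B+2$ bits under every prior, and $\delta\ge c\sqrt{\varepsilon B\ln(e/(\varepsilon B))}$.*
5. *For $N\ge2$ and $\varepsilon\le1/2$: $I(Y;X)-I(Y;Z)\ge c\,\varepsilon\ln(N/\varepsilon)$ under the uniform prior.*

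The proofs are in Appendix C.4. The range of $k$ in case 2 is close to the largest possible. Rounding losses down to multiples of $\varepsilon$ leaves at most $(1+1/\varepsilon)^N$ distinct actions, so $\omega_k(N,\varepsilon)\le2\varepsilon$ once $k$ is that large.

## 4 Other Related Work

**Approximate sufficiency of learned features.** Van Rooyen and Williamson [4] proposed deficiency as a criterion for generic features. Akdemir [15] bounds it when likelihood ratios are approximately preserved almost surely. Oko et al. [16] and Lin and Mei [17] derive approximate sufficiency from a small excess contrastive loss and deduce downstream guarantees. Our results start from downstream accuracy on binary tasks and need no bound on likelihood ratios.

**Additional observations and martingales.** Le Cam [18] distinguished deficiency from the stronger notion of insufficiency while studying the value of additional observations. Our posterior gap is a Bayesian counterpart of insufficiency. Mertens and Zamir [19] and Neyman [20] determined the maximal variation of martingales of probabilities. Proposition 3 uses a concatenation of binary martingales, as in [20]. The further step that we need is to turn a large posterior gap into a large deficiency without affecting tasks with few actions.

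**Reductions and random labelings.** Output codes and probability trees transfer regret from binary problems to a given multiclass problem [21, 22]. Their guarantees either concern squared error or depend on the number of actions, whereas $\delta$ involves arbitrarily many actions. Dubois et al. [23] measure information about a many-valued variable by averaging over its labelings, in order to define minimality. Definition 2 is also an average over labelings, taken at a variable scale. The link between random mixtures and the information spectrum is familiar from channel resolvability [13].

## 5 Conclusion and Future Work

We have given a sharp quantitative form of the theorem that sufficiency for testing implies sufficiency. Passing from binary tasks to all tasks costs a square root and a factor determined by the spread of the information density. In the worst case, tasks with exponentially many actions certify no more than binary ones.

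Several questions remain. We have not determined $\omega_2(3,\varepsilon)$, nor the transition between $k=e^{cN}$ and $k=(1+1/\varepsilon)^N$. Our guarantees also compare Bayes risks. It would be useful to know how many samples an audit needs, and what survives when the user's decoder is restricted.

## Broader Impact

This work is theoretical. It clarifies what a benchmark of simple tasks can establish about a reusable representation. The guarantees require tasks at many scales and under reweighted priors, so they do not apply to a fixed benchmark that lacks this coverage.

## A Notation

We write $u_+=\max\{u,0\}$, and $\mathrm{TV}$ is half the $\ell_1$ distance. The Euclidean inner product and norm are $u\cdot v$ and $|u|$. For functions on a finite set $\mathcal Y_0$, we write $\langle u,\lambda\rangle$ for the average of $u(y)\lambda(y)$ over $\mathcal Y_0$, and $\|\lambda\|$ for the average of $|\lambda(y)|$. Constants in $O(\cdot)$ are universal.

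The Bregman divergence of a smooth convex function $\varphi$ is

$$D_\varphi(u,v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)=\int_v^u(u-s)\varphi''(s)\,ds .$$

## B Assumptions

**Sample spaces.** The set of classes is finite. The input and the representation take values in standard Borel spaces.

**Encoding.** The encoder may be stochastic, but it sees only the input. Hence $Y-X-Z$ is a Markov chain under every prior.

## C Theoretical Results and Proofs

### C.1 Background

The first two lemmas are standard.

**Lemma 1 (Likelihood form).** *Let $P$ be a reference law for $X$, extended to $(X,Z)$ by the encoder. Suppose that $P_{X|y}$ has density $L_X(y)$ with respect to $P$. Then $P_{Z|y}$ has density $L_Z(y)=\mathbb E[L_X(y)\mid Z]$. For every task,*

$$R(X)=\mathbb E F(L_X),\quad R(Z)=\mathbb EF(L_Z),\quad\text{where } F(L)=\min_a\sum_y\pi(y)\ell(y,a)L(y),$$

*and expectations are under $P$.*

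*Proof.* For bounded $f$, the mean of $f(Z)$ under class $y$ is $\mathbb E[L_X(y)f(Z)]=\mathbb E[L_Z(y)f(Z)]$. A rule $a(X)$ has risk $\mathbb E\sum_y\pi(y)\ell(y,a(X))L_X(y)$, which can be minimized pointwise. The same holds for $Z$. ∎

If $P$ is the marginal under a prior, and we restrict to the support of that prior, these densities are the ratios of Section 2.3. Conversely, any nonnegative functions $L_X(y)$ with $\mathbb EL_X(y)=1$ define a family $P_{X|y}$. We specify our examples in this way.

**Lemma 2 (Binary tasks).** *For every $b\in\mathbb R^{\mathcal Y}$,*

$$\mathbb E(b\cdot L_X)_+-\mathbb E(b\cdot L_Z)_+\le\delta_2\sum_y|b(y)|.\tag{1}$$

*Moreover, $\delta_2$ is the supremum of $R(Z)-R(X)$ over priors and binary labelings with the 0–1 loss.*

*Proof.* For a task with actions $0$ and $1$, put $b(y)=\pi(y)(\ell(y,0)-\ell(y,1))$, so that $\sum_y|b(y)|\le1$. Then $F(L)$ is a linear function minus $(b\cdot L)_+$. Hence $R(Z)-R(X)$ equals the left side of (1).

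Conversely, every $b$ with $\sum_y|b(y)|=1$ arises from the prior $|b|$ and the labeling $\mathbb 1\{b(y)>0\}$. The left side of (1) is nonnegative and positively homogeneous in $b$, which gives both claims. ∎

### C.2 Theorem 1

Fix $\pi$, restrict to its support, and let $Y'\sim\pi$ be independent of $(X,Z)$. We use three facts:

- $\sum_y\pi(y)L_X(y)=\sum_y\pi(y)L_Z(y)=1$;
- $\mathbb E[L_X\mid Z]=L_Z$;
- $\mathbb Ef(Y,Z)=\mathbb E[L_Z(Y')f(Y',Z)]$ for $f\ge0$, and likewise for $X$.

#### C.2.1 Lemma for Theorem 1

Let $\varphi_m(u)=me^{-u/m}$ and $G(m)=\mathbb E\,D_{\varphi_m}\big(L_X(Y'),L_Z(Y')\big)$.

**Lemma 3.** *If $\delta_2\le\varepsilon$, then $G(m)\le\min\{2e\varepsilon,\,m\}$ for every $m>0$.*

*Proof.* Define

$$\Psi(L)=\sum_y\pi(y)\,m\big(1-e^{-L(y)/m}\big).$$

This function is concave. At $L_X$ and $L_Z$ it takes values in $[0,\min\{1,m\}]$. The linear term of the Bregman divergence has mean zero given $(Y',Z)$, so

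$$G(m)=\mathbb E\Psi(L_Z)-\mathbb E\Psi(L_X)\le m .$$

Now draw $b$ as in Definition 2, independently of $(X,Z)$. If $L\ge0$ and $\sum_y\pi(y)L(y)=1$, then $b\cdot L=T-\sum_yn_yL(y)/m$. For $s\ge0$ we have $\mathbb E(T-s)_+=e^{-s}$. The Laplace transform of the Poisson law therefore gives

$$\mathbb E_b(b\cdot L)_+=\prod_y\mathbb E\,e^{-n_yL(y)/m}=e^{-\Psi(L)}.$$

Also $\mathbb E\sum_y|b(y)|\le2$. Averaging (1) over $b$ yields

$$\mathbb Ee^{-\Psi(L_X)}-\mathbb Ee^{-\Psi(L_Z)}\le2\varepsilon .$$

By convexity of the exponential, the left side is at least

$$\mathbb E\Big[e^{-\Psi(L_Z)}\big(\Psi(L_Z)-\mathbb E[\Psi(L_X)\mid Z]\big)\Big].$$

The inner difference is nonnegative by Jensen's inequality, and $e^{-\Psi(L_Z)}\ge1/e$. Hence $G(m)/e\le2\varepsilon$. ∎

#### C.2.2 Formal Proof

Write $\Delta=(L_Z(Y')-L_X(Y'))_+$.

*Proof of Proposition 1.* On $[0,m]$ we have $\varphi_m''\ge1/(em)$. If $\Delta>0$ and $L_Z(Y')\le m$, both arguments of the divergence lie in $[0,m]$, so the divergence is at least $\Delta^2/(2em)$. Otherwise it is nonnegative. Thus

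$$\mathbb E[\Delta^2\,\mathbb 1\{L_Z(Y')\le m\}]\le2em\,G(m)\le4e^2m\varepsilon.\qquad∎$$

*Proof of Theorem 1.* We have $\gamma(\pi)=\mathbb E\Delta$. By Proposition 1 with $m=1$, the event $\{L_Z(Y')\le1\}$ contributes at most $2e\sqrt\varepsilon\le6\sqrt\varepsilon$.

For $j\ge1$, let $E_j=\{2^{j-1}<L_Z(Y')\le2^j\}$. Then $w_j=\mathbb E[L_Z(Y')\mathbb 1_{E_j}]$, so $P(E_j)\le2^{1-j}w_j$. Since $\Delta\le L_Z(Y')$, we have $\mathbb E[\Delta\mathbb 1_{E_j}]\le w_j$. By Cauchy–Schwarz and Proposition 1 with $m=2^j$, we also have

$$\mathbb E[\Delta\mathbb 1_{E_j}]\le\sqrt{4e^22^j\varepsilon\cdot2^{1-j}w_j}\le8\sqrt{\varepsilon w_j}.$$

Summing over $j$ proves the theorem. ∎

### C.3 Corollary 1

**Size.** We have $\mathbb EL_Z(Y)=\sum_y\mathbb E[P(y\mid Z)L_Z(y)]\le N$. If $Z$ takes $M$ values, then also $\mathbb EL_Z(Y)=\sum_{y,z}P(y\mid z)P(z\mid y)\le M$. In either case, Markov's inequality gives $w_j\le n2^{1-j}$.

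Let $J=\lceil\log_2n\rceil$. Then $\sum_{j\le J}\sqrt{w_j}\le\sqrt J$, and $\sum_{j>J}\sqrt{w_j}\le\sum_{i\ge0}2^{-i/2}<3.5$. Theorem 1 gives

$$\gamma(\pi)\le(34+8\sqrt J)\sqrt\varepsilon\le42\sqrt{\varepsilon J}.$$

**Compression.** We first find an integer $j_0$ with $\sum_{j\ge1}|j-j_0|w_j\le B$. This sum is at most $\mathbb E\big|\lceil\imath_+\rceil-j_0\big|$.

- If $B\ge\mathbb E\imath+2$, take $j_0=0$. Since $u\log_2(1/u)<1$ on $[0,1]$, changing measure gives $\mathbb E(-\imath)_+\le1$. Hence $\mathbb E\lceil\imath_+\rceil\le\mathbb E\imath+2$.
- If $B\ge\sqrt{\operatorname{Var}\imath}+1$, take $j_0=\lceil\mathbb E\imath\rceil$. Since $\mathbb E\imath\ge0$, we have $\big|\lceil\imath_+\rceil-j_0\big|\le|\imath-\mathbb E\imath|+1$.

Put $J=\sqrt{B/\varepsilon}$, so that $J\ge B\ge1$. Two applications of Cauchy–Schwarz and one of Markov's inequality give

$$\sum_{|j-j_0|\le B}\sqrt{w_j}\le\sqrt{3B},\qquad\sum_{B<|j-j_0|\le J}\sqrt{w_j}\le\sqrt{2B\Big(1+\ln\frac JB\Big)},\qquad\sum_{|j-j_0|>J}w_j\le\sqrt{\varepsilon B}.$$

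Insert these in Theorem 1. The claim follows from $1+\ln(J/B)\le\ln(e/(\varepsilon B))$ and $6+8\sqrt3+8\sqrt2+1<33$.

**Log loss.** The difference $I(Y;X)-I(Y;Z)$ is the expected Bregman divergence of $u\ln u$ between $L_X(Y')$ and $L_Z(Y')$. Here $L_X(Y')=0$ almost surely whenever $L_Z(Y')=0$. Since $\int_0^\infty\varphi_m''(u)\,dm/m=1/u$, Tonelli's theorem gives

$$I(Y;X)-I(Y;Z)=\int_0^\infty G(m)\,\frac{dm}m .$$

Because $\varphi_m''\le1/m$,

$$G(m)\le\frac{\mathbb E(L_X(Y')-L_Z(Y'))^2}{2m}\le\frac{\mathbb EL_X(Y')^2}{2m}=\frac{\mathbb EL_X(Y)}{2m}\le\frac N{2m}.$$

Split the integral at $m=\varepsilon$ and $m=N/\varepsilon$. Using Lemma 3 on the first two pieces, it is at most

$$\varepsilon+2e\varepsilon\ln(N/\varepsilon^2)+\varepsilon/2\le14\,\varepsilon\ln(N/\varepsilon).\qquad∎$$

### C.4 Lower Bounds

#### C.4.1 Lemmas for Theorem 2

We construct distributions of *tags* that are far apart, yet nearly indistinguishable with $k$ actions.

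**Lemma 4 (Tags).** *Let $S\ge1$, $k\ge2$ and $\eta\in(0,1]$. There exist $q=O(\log(Sk/\eta))$ and distributions $\tau_1,\dots,\tau_S$ on $\{\pm1\}^q$ with the following properties.*

1. *Each $\tau_s$ is invariant under $t\mapsto-t$ and has support of size $(Sk/\eta)^{O(1)}$.*
2. *If $t\in\operatorname{supp}\tau_s$, $t'\in\operatorname{supp}\tau_{s'}$ and $s\ne s'$, then $t\cdot t'\le q/2$.*
3. *Let $f(t)=\min_{a\le k}(c_a+b_a\cdot t)$, with $c_a\in\mathbb R$ and $\sum_i|b_a(i)|\le1$. The mean of $f$ under each $\tau_s$ is within $\eta$ of its mean under the uniform distribution.*

*Proof.* In property 3 we may subtract a constant so that $\min_ac_a=0$. Replacing each $c_a$ by $\min\{c_a,2\}$ then leaves $f$ unchanged. Round all parameters toward zero to multiples of $\eta/(4(q+1))$. This changes $f$ by at most $\eta/4$. It produces one of at most $H=(9(q+1)/\eta)^{k(q+1)}$ functions, all with values in $[-1,1]$.

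For each $s$, draw $h=\lceil8\eta^{-2}\ln(8SH)\rceil$ independent uniform vectors. Let $\tau_s$ be the empirical distribution of these vectors and their negatives. Apply Hoeffding's inequality to $(f(t)+f(-t))/2$. With probability at least $1-2SHe^{-h\eta^2/8}\ge3/4$, every rounded function has error at most $\eta/2$ under every $\tau_s$. This implies property 3.

Independent uniform vectors satisfy $P(|t\cdot t'|>q/2)\le2e^{-q/8}$. So property 2 fails with probability at most $S^2h^2e^{-q/8}$. Since $h=(qSk/\eta)^{O(1)}$, this is less than $1/2$ for $q=\lceil C_0\ln(Sk/\eta)\rceil$, with $C_0$ a large universal constant. ∎

**Tagging an example.** Start from classes $\mathcal Y_0$, an input $X_0$, and a function $Z_0$ of $X_0$. Let $\lambda_X$ and $\lambda_Z$ be their likelihood vectors under a reference law, and assume that $\|\lambda_X\|=1$ always. Let $s\in\{1,\dots,S\}$ be a function of $Z_0$, which we call the *state*.

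Given $X_0$, draw $t\sim\tau_s$, and put $X=(X_0,t)$ and $Z=(Z_0,t)$. Add $2q$ new classes $\pm1,\dots,\pm q$, and define

$$L_X(y)=\lambda_X(y)\quad(y\in\mathcal Y_0),\qquad L_X(\pm i)=1\pm t_i .$$

All these functions have mean one, because each $\tau_s$ is symmetric. The vector $L_Z$ is obtained by replacing $\lambda_X$ with $\lambda_Z$. We write the function $F$ of Lemma 1 as $F(\lambda,t)$.

**Lemma 5 (Effect of tagging).**

- **Hiding.** *For a task with at most $k$ actions, let $\bar F(\lambda)$ be the mean of $F(\lambda,t)$ over uniform $t$. Then $\bar F\ge0$ and $\bar F(\mathbf 1)\le1$. For all $s$ and all $\lambda\ge0$,*
$$\big|\mathbb E_{t\sim\tau_s}F(\lambda,t)-\bar F(\lambda)\big|\le\eta .$$
- **Separation.** *For each state, let $\mathcal U_s\subseteq[-1,1]^{\mathcal Y_0}$ be nonempty, and put $g_s(\lambda)=\sup_{u\in\mathcal U_s}\langle u,\lambda\rangle$. Then*
$$\delta\ge\tfrac1{10}\,\mathbb E[g_s(\lambda_X)-g_s(\lambda_Z)].$$

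*Proof.* For fixed $\lambda$, the function $F(\lambda,\cdot)$ has the form required in Lemma 4, with $b_a(i)=\pi(i)\ell(i,a)-\pi(-i)\ell(-i,a)$. Clearly $F\ge0$, and playing one fixed action shows that $\bar F(\mathbf 1)\le1$. This proves hiding.

For separation, we may assume by uniform approximation that each $\mathcal U_s$ is finite. Define a task as follows.

- The prior spreads mass $1/5$ uniformly on $\mathcal Y_0$, and mass $4/5$ uniformly on the new classes.
- An action is a triple $(s',t',u)$ with $t'\in\operatorname{supp}\tau_{s'}$ and $u\in\mathcal U_{s'}$.
- Its loss is $(1-u(y))/2$ on $y\in\mathcal Y_0$, and $(1\mp t'_i)/2$ on the class $\pm i$.

For this action,

$$\sum_y\pi(y)\ell(y,a)L(y)=\frac12-\frac1{10}\Big(\langle u,\lambda\rangle+\frac{4\,t\cdot t'}q\Big).$$

If $s'\ne s$, the bracket is at most $1+2=3$. Over actions with $s'=s$, its maximum is $g_s(\lambda)+4\ge3$. Therefore $F(\lambda,t)=(1-g_s(\lambda))/10$ for $t\in\operatorname{supp}\tau_s$, and Lemma 1 gives the claim. ∎

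If there is only one state, tags are unnecessary. Both conclusions then hold for the original example, with $\bar F=F$ and with the whole prior on $\mathcal Y_0$.

#### C.4.2 Proof Intuition

Both constructions follow the same plan:

1. Reveal the digits of the class one after another, and stop at a random stage.
2. Let $X$ know slightly more than $Z$ about the current digit.
3. For a fixed task, the gains from successive stages telescope. The average advantage of $X$ is thus divided by the number of stages.
4. Attach a tag that encodes the stage. A task with very many actions can force the decision maker to report the tag, and can then pose a different problem at each stage. A task with $k$ actions cannot exploit the tag, so its gains still telescope.

#### C.4.3 Formal Proofs

*Proof of Proposition 2.* Let $\mathcal Y_0=\{1,2,3,4\}^K$. Let $v_1,\dots,v_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product $1$. They have mean zero and second moment matrix equal to the identity. Also $|v_d|^2=3$, and $v_d\cdot v_{d'}=-1$ for $d\ne d'$.

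For a prefix $p$ of length $j-1$ and $z\in\mathbb R^3$, define

$$\lambda_p(y)=4^{j-1}\mathbb 1\{y_{<j}=p\},\qquad\lambda_{p,z}(y)=\lambda_p(y)\,(1+z\cdot v_{y_j}).$$

Then $\lambda_{p,0}=\lambda_p$. Moreover $\lambda_{p,v_d}=\lambda_{pd}$, where $pd$ is $p$ extended by the digit $d$.

Under the reference law, draw $j\sim\alpha$. Then draw independently a uniform prefix $p$ of length $j-1$, a uniform point $U$ on the unit sphere of $\mathbb R^3$, and a uniform sign $\sigma$. Let $r_j=\min\{1/2,\sqrt{\varepsilon/(5\alpha_j)}\}$, and set

$$Z_0=(j,p,U),\qquad X_0=(Z_0,\sigma),\qquad\lambda_X=\lambda_{p,\,(1+\sigma r_j)U/4}.$$

The vector $\lambda_X$ is nonnegative because $3\sqrt3/8<1$. It satisfies $\|\lambda_X\|=1$ and $\mathbb E[\lambda_X\mid j]=\mathbf 1$. Averaging over $\sigma$ gives $\lambda_Z=\lambda_{p,U/4}$. If $K>1$, tag this example with state $s=j$, with $k=2$ and with $\eta=1/(2K)$.

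*The deficiency is large.* Let $\mathcal U_j$ consist of $0$ and the functions $y\mapsto(\theta\cdot v_{y_j}-1/4)/2$ for unit vectors $\theta$. These take values in $[-1,1]$, and

$$g_j(\lambda_{p,z})=\tfrac12\big(|z|-\tfrac14\big)_+ .$$

The expected gain at stage $j$ is therefore $r_j/16$. By separation,

$$\delta\ge\frac1{160}\sum_j\alpha_jr_j\ge\frac1{400}\sum_j\min\{\alpha_j,\sqrt{\varepsilon\alpha_j}\}.$$

*Binary tasks lose little.* Fix a task with two actions, and fix $(j,p,t)$. The map $z\mapsto F(\lambda_{p,z},t)$ is the minimum of two affine functions. Let $A$ be the one that is smaller at $z=0$. Then

$$F(\lambda_{p,z},t)=A(z)-\beta(\theta\cdot z-\kappa)_+$$

for some $\beta,\kappa\ge0$ and some unit vector $\theta$. The variable $\theta\cdot U$ is uniform on $[-1,1]$. Hence, for $\rho>0$,

$$f(\rho):=\mathbb E(\rho\,\theta\cdot U-\kappa)_+=\frac{(\rho-\kappa)_+^2}{4\rho}.$$

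This function is continuously differentiable. Its second derivative is $\kappa^2/(2\rho^3)$ for $\rho>\kappa$ and $0$ for $\rho<\kappa$, so it is at most $4$ for $\rho\ge1/8$. The conditional mean of $F(\lambda_Z,t)-F(\lambda_X,t)$ is thus

$$\Gamma:=\beta\Big[\tfrac12f\big(\tfrac{1+r_j}4\big)+\tfrac12f\big(\tfrac{1-r_j}4\big)-f\big(\tfrac14\big)\Big]\le\frac{\beta r_j^2}8,$$

and $\Gamma=0$ if $\kappa\ge3/8$.

Compare this with the gain from revealing the whole digit:

$$\Gamma^*:=F(\lambda_p,t)-\frac14\sum_dF(\lambda_{pd},t)=\frac\beta4\sum_d(\theta\cdot v_d-\kappa)_+\ge0 .$$

The numbers $x_d=\theta\cdot v_d$ have mean $0$ and mean square $1$, and each is at least $-\sqrt3$. Let $x^*$ be the largest of them. Averaging $(x_d+\sqrt3)(x^*-x_d)\ge0$ over $d$ gives $x^*\ge1/\sqrt3$. If $\kappa<3/8$, it follows that $\Gamma^*\ge\beta/20$. In all cases, $\Gamma\le\frac52r_j^2\,\Gamma^*$.

Let $\Phi_j$ be the average of $\bar F(\lambda_p)$ over prefixes of length $j$. By hiding, the mean of $\Gamma^*$ over uniform $p$ and $t\sim\tau_j$ is at most $\Phi_{j-1}-\Phi_j+2\eta$. In particular, this last quantity is nonnegative. Since $\alpha_jr_j^2\le\varepsilon/5$,

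$$R(Z)-R(X)\le\frac\varepsilon2\sum_{j=1}^K(\Phi_{j-1}-\Phi_j+2\eta)\le\frac\varepsilon2(1+2K\eta)=\varepsilon .$$

*Information.* For every class, $\mathbb E[L_Z(y)\mid j]=1$, so the stage has law $\alpha$ under that class. At stage $j$ we have $L_Z(y)\le4^j$. The Kullback–Leibler divergence of $P_{Z|y}$ from the reference law is therefore at most $2\sum_jj\alpha_j$ bits. This bounds $I(Y;Z)$ under every prior. ∎

*Proof of Proposition 3.* Let $n=K\nu$. Split independent uniform signs $\xi_1,\dots,\xi_n$ into $K$ consecutive blocks of length $\nu$. Let $W\in\mathcal Y_0=\{\pm1\}^K$ be the vector of block majorities. Define the martingale

$$\lambda_i(y)=2^KP(W=y\mid\xi_1,\dots,\xi_i),\qquad\lambda_0=\mathbf 1 .$$

Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the signs, and set

$$Z_0=(i,\lambda_{i-1}),\qquad X_0=(i,\lambda_{i-1},\lambda_i),\qquad\lambda_X=\lambda_i .$$

Then $\|\lambda_X\|=1$ and $\lambda_Z=\lambda_{i-1}$. Given $i$, the vector $\lambda_{i-1}$ is determined by the completed majorities and the current partial sum. So $Z_0$ takes $S\le n\nu2^K$ values. Tag the example with state $Z_0$ and $\eta=1/n$. Lemma 4 gives the stated numbers of classes and of values of $Z$.

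For a task with at most $k$ actions, hiding gives

$$R(Z)-R(X)\le2\eta+\frac1n\sum_{i=1}^n\big(\mathbb E\bar F(\lambda_{i-1})-\mathbb E\bar F(\lambda_i)\big)\le\frac3n .$$

For the state $s=(i,\lambda_{i-1})$, let $\mathcal U_s$ consist of the functions $(u-\langle u,\lambda_{i-1}\rangle)/2$ with $u\in\{\pm1\}^{\mathcal Y_0}$. Then $g_s(\lambda)=\|\lambda-\lambda_{i-1}\|/2$ whenever $\lambda\ge0$ and $\|\lambda\|=1$.

Suppose that $i$ lies in block $j$, whose sum is $\Sigma$, and write $\mu_l=\mathbb E[W_j\mid\xi_1,\dots,\xi_l]$. Then

$$\mathbb E\|\lambda_i-\lambda_{i-1}\|=\mathbb E|\mu_i-\mu_{i-1}|\ge\mathbb E[(\mu_i-\mu_{i-1})\xi_i]=\mathbb E[W_j\xi_i]=\frac{\mathbb E|\Sigma|}\nu\ge\frac1{\sqrt{3\nu}}.$$

The last step is Hölder's inequality with $\mathbb E\Sigma^2=\nu$ and $\mathbb E\Sigma^4\le3\nu^2$. By separation, $\delta\ge1/(20\sqrt{3\nu})\ge1/(40\sqrt\nu)$. ∎

*Proof of Theorem 2.* The upper bound follows from Corollary 1, since $\delta_2\le\delta_k$ and $\delta\le1$. We prove the lower bounds in order.

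*Case 1.* Apply Proposition 2 with uniform $\alpha$, which gives $\delta\ge\min\{1,\sqrt{\varepsilon K}\}/400$. If $N$ exceeds a universal constant, then $K=\lfloor\log_4(N/2)\rfloor$ uses at most $N$ classes. For the remaining $N\ge4$, take $K=1$.

*Cases 2 and 3.* Given $K$, let $\nu$ be the least odd integer that is at least $3/(K\varepsilon)$. Then $\nu\le5\max\{1,1/(K\varepsilon)\}\le5/\varepsilon$. Proposition 3 gives

$$\delta_k\le\varepsilon\qquad\text{and}\qquad\delta\ge\min\{1,\sqrt{\varepsilon K}\}/90 .$$

For case 2, take $K=\lfloor\log_2N\rfloor-1$. The number of classes is at most $N/2+O(\log N+\log(k/\varepsilon))$. This is at most $N$ when $c$ is small enough, because the hypothesis also forces $N\ge(\ln2)/c$.

For case 3, take $k=2$ and $K=\lfloor c'\log_2M\rfloor$. The number of values of $Z$ is $(10\,M^{c'+c})^{O(1)}$. This is at most $M$ when $c$ and $c'$ are small and $M$ is large.

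*Case 4.* Let $h=\lfloor\log_8(1/(\varepsilon B))\rfloor\ge1$. For $i=1,\dots,h$, put

$$\alpha_j=\frac1{hB4^i}\qquad\text{for }2^{i-1}B<j\le2^iB .$$

These weights sum to at most $1/2$. Put the remaining mass on $j=1$. Then $\sum_jj\alpha_j\le B/2+1$, so Proposition 2 gives $I(Y;Z)\le B+2$.

Since $h4^h\le8^h$, each displayed weight is at least $\varepsilon$. Hence

$$\sum_j\min\{\alpha_j,\sqrt{\varepsilon\alpha_j}\}\ge\sum_{i=1}^h2^{i-1}B\sqrt{\frac\varepsilon{hB4^i}}=\frac12\sqrt{\varepsilon Bh},$$

which has the required order.

*Case 5.* Let $X=Y$. Let $Z=Y$ with probability $1-\varepsilon$, and otherwise let $Z$ be a uniformly random other class. Using $Z$ in place of $X$ shows that $\delta_2\le\delta\le\varepsilon$. Under the uniform prior,

$$I(Y;X)-I(Y;Z)=H(Y\mid Z)\ge\varepsilon\ln\frac{N-1}\varepsilon\ge\frac\varepsilon2\ln\frac N\varepsilon .\qquad∎$$
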